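# Fractional Maximum Coverage in the Streaming Model: Passes versus Integrality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the LP relaxation of Maximum Coverage when $m$ sets over $n$ elements arrive one at a time and every entry of the solution must be a multiple of $1/r$. The case $r=\infty$ is the unrestricted LP. For all fixed $p$ and $r$, we show that the supremum of the approximation ratios achievable in $p$ passes and $\widetilde O(n)$ space is

$$\rho(p,r)=1-\binom{p+r}{p}\frac{p^p\,r^r}{(p+r)^{p+r}},\qquad \rho(p,\infty)=1-\frac{p^pe^{-p}}{p!}.$$

The formula is symmetric, so passes and granularity are interchangeable. A deterministic algorithm comes arbitrarily close to this ratio. Exceeding it by any constant requires $\Omega(m^{1/p})$ bits once $n$ is at least a large constant times $\log m$, even with randomization and a fixed stream order. The exponent $1/p$ is sharp: in $\widetilde O(n^2m^{1/p})$ space, a randomized algorithm exceeds $\rho(p,r)$ by a constant that depends on $p$.

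**Keywords and phrases** Streaming Algorithms, Maximum Coverage, LP relaxation, Water-Filling, Round Elimination

## 1 Introduction

An instance of Max Coverage consists of a universe $\mathcal U$ of $n$ elements with weights $w_e$, a family $\mathcal F$ of $m$ sets, and an integer budget $\ell$. Its LP relaxation, MaxCover-LP, asks for a vector $\mathbf x\ge \mathbf 0$ with $\|\mathbf x\|_1\le\ell$ that maximizes

$$\mathcal C(\mathbf x)=\sum_{e\in\mathcal U}w_e\min(1,\mathbf A_e\mathbf x),\qquad\text{where }\mathbf A_e\mathbf x=\sum_{S\ni e}x_S .$$

Indyk, Mahabadi, Rubinfeld, Ullman, Vakilian and Yodpinyanee [9] built their streaming algorithm for Fractional Set Cover on an oracle for this LP. The oracle searches only among *$\delta$-integral* vectors, whose entries are multiples of $\delta$. It keeps the projection of every set onto a sample of the elements, which takes $\widetilde O(m+n)$ space.

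Suppose that such an oracle cannot afford memory for every set. Its accuracy then suffers both from having few passes and from a coarse $\delta$. We ask how much each restriction costs, and how the two costs combine.

### 1.1 Our Results

We work in the set arrival model, and treat the number of passes $p$, the granularity $r=1/\delta\in\{1,2,\dots,\infty\}$ and the error $\varepsilon$ as constants. Let $\mathrm{OPT}_r$ be the best value of a feasible $(1/r)$-integral vector, and let $\mathrm{OPT}=\mathrm{OPT}_\infty$ be the LP optimum.

We give a deterministic $p$-pass algorithm that uses $\widetilde O(n)$ space and finds a $(1/r)$-integral solution of value $(\rho(p,r)-\varepsilon)\mathrm{OPT}$ (Theorem 2.5). Conversely, for $n$ at least a large constant times $\log m$, the ratio $\rho(p,r)+\varepsilon$ requires $\Omega(m^{1/p})$ bits (Theorem 3.1). This holds for estimating $\mathrm{OPT}_r$. It also holds for finding a solution when $\ell$ sets are promised to cover the universe. Taking $m=n^{2p}$, for example, rules out $\widetilde O(n)$ space.

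| $\rho(p,r)$ | $r=1$ | $r=2$ | $r=3$ | $r=\infty$ |
|---|---|---|---|---|
| $p=1$ | 0.500 | 0.556 | 0.578 | 0.632 |
| $p=2$ | 0.556 | 0.625 | 0.654 | 0.729 |
| $p=3$ | 0.578 | 0.654 | 0.688 | 0.776 |

Thus one pass with a half-integral output is exactly as good as two passes with an integral output. For the LP itself the one-pass ratio is $1-1/e$. By Stirling's formula, a $(1-\varepsilon)$-approximation of the LP in $\widetilde O(n)$ space takes $(1+o(1))/(2\pi\varepsilon^2)$ passes as the constant $\varepsilon$ tends to zero.

We also show that $\widetilde O(n^2m^{1/p})$ space suffices for the ratio $\rho(p,r)+c_p$, where $c_p=e^{-O(p)}$ is positive (Theorem 4.1). Hence $1/p$ is exactly the exponent of $m$ at which the formula stops holding. Finally, we determine the optimal trade-off between cost and uncovered weight for partial Fractional Set Cover in $\widetilde O(n)$ space (Theorem 3.5).

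### 1.2 Related work

**Max Cover Problem.** For integral solutions, the ratio $1/2-\varepsilon$ is achievable in one pass [2], and $1/2$ is optimal in small space [7]. Norouzi-Fard et al. [17] approach $1-(p/(p+1))^p=\rho(p,1)$ in $p$ passes. McGregor and Vu [15] proved that beating $1-1/e$ in a constant number of passes takes $\Omega(m)$ space, while $\widetilde O(m)$ space allows $1-1/e-\varepsilon$ in one pass [5, 15]. For general submodular functions and polynomially many queries, Hajiaghayi et al. [8] recently bounded the small-space $p$-pass ratio by $1-1/e-\Omega(1/p)$.

Hardness for integral solutions transfers poorly to the LP, because the integrality gap is $1-1/e$. The bound of [7] becomes $0.791$ in one pass, and that of [15] becomes vacuous. We are not aware of published work that determines the streaming ratio for the LP, or for any $r\ge2$.

**Multi-Coverage.** A $(1/r)$-integral solution is a multiset of $r\ell$ sets in which each element counts up to $r$ times. Barman et al. [4, 3] showed that the optimal polynomial-time ratio for maximum multi-coverage is $1-r^re^{-r}/r!$, which is the limit of $\rho(p,r)$ as $p\to\infty$. Our rounding uses their comparison with a Poisson variable.

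**Matching and Set Cover.** Kapralov [11] showed that $p$ passes of water-filling give the ratio $\rho(p,\infty)$ for bipartite matching under vertex arrivals, and proved optimality for $p=1$. This is the closest precedent for our algorithm. There each arriving vertex has its own budget, whereas here all sets share one. For Set Cover, Chakrabarti and Wirth [6] obtained lower bounds of the form $m^{1/p}$ from pointer jumping on trees. Assadi and Sundaresan [1] recently proved a nearly optimal trade-off between passes, space and approximation.

### 1.3 Our Techniques

**Water-filling.** Each element has a price that falls as it is covered. We buy an arriving set in small steps while its total price exceeds a threshold. The price is the expected marginal value of the element if each remaining pass adds an independent geometric amount to its load. With this choice, the value of the solution satisfies an exact identity involving one dual solution per pass. For $p=1$ and $r=\infty$, the prices discretize the function $1-e^{u-1}$ of [16]. We meet the budget by mixing two adjacent thresholds, as in [10], and save space by pruning sets, as in [9].

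**Lower bound.** Each element has $p$ hidden geometric digits, and pass $t$ reveals digit $t$ through a process resembling the triangular instance of [12]. The optimal sets are hidden among decoys drawn from their conditional distribution given what has been revealed.

The main difficulty is that one fixed order must be bad in all $p$ passes. We therefore let the digits of an element spell, in a large base, the position of the optimal set that contains it. Each pass then reveals its digit just after that set has gone by. A random offset makes almost all positions look alike, so that one dual solution bounds the decoys of all passes.

**Beyond the threshold.** With $m^{1/p}\,\mathrm{poly}(n)$ space, we run the sample-and-prune method of [13] alongside water-filling, at a slightly lower threshold. Every set then has slack in at least one dual solution. The fall in prices pays for the extra purchases.

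## 2 Water-Filling Framework of the Streaming Algorithm

We assume that $\ell\le n$, that some set is nonempty, and that the weights are positive integers bounded by $\mathrm{poly}(m,n)$ and known in advance. Let $W=\sum_e w_e$. Space is the number of bits retained between consecutive sets, and the output is produced after the last pass. Arithmetic with our constant-size table of prices is treated as exact. The notation $\widetilde O$ hides $\mathrm{polylog}(m,n)$ factors and constants depending on $p,r,\varepsilon$. We abbreviate $\rho(p,r)$ to $\rho$.

### 2.1 Preliminaries

Let $X_k$ be the average of $k$ independent exponential variables of mean one, and let $X_\infty=1$. Define $\psi_r(u)=\mathbf E\min(u,X_r)$ for $u\ge0$, and let $\psi_r'$ be its right derivative. The next two lemmas are proved in Sections A.1 and A.2.

▶ **Lemma 2.1.** *The following hold.*

*(a) $\rho(p,r)=\mathbf E\,\psi_r(X_p)$.*

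*(b) $\psi_r$ is concave and nondecreasing, tends to $1$, and satisfies $\psi_r(u)\le\min(1,u)$ and $\psi_r'(u+2)\le\psi_r'(u)/2$.*

*(c) If $r<\infty$, then $\psi_r(u)=\mathbf E\min(1,\mathrm{Poi}(ru)/r)$.*

Part (a) says that $\rho$ is the expected minimum of independent copies of $X_p$ and $X_r$, which explains the symmetry.

▶ **Lemma 2.2.** *Let $r<\infty$. Given $\mathbf x\ge\mathbf 0$ with $\|\mathbf x\|_1\le\ell$ and the sets in its support, one can deterministically find a $(1/r)$-integral $\mathbf x'$ on these sets with $\|\mathbf x'\|_1\le\ell$ and $\mathcal C(\mathbf x')\ge\sum_ew_e\psi_r(\mathbf A_e\mathbf x)$.*

For a positive integer $R$, put $\theta=p/(p+R)$. Let $G$ be geometric, with $\Pr[G=a]=\theta(1-\theta)^a$ for $a\ge0$, and let $N_j$ be a sum of $j$ independent copies of $G$. The variable $G$ is Poisson with an exponentially distributed parameter of mean $R/p$. So we may take $N_p$ to be $\mathrm{Poi}(RX_p)$ given $X_p$, and then

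$$\mathbf E[N_p/R\mid X_p]=X_p,\qquad \mathbf E\,|N_p/R-X_p|\le R^{-1/2}.\tag{1}$$

### 2.2 A Single Run with a Fixed Threshold

**Setting up the prices.** Let $0<\varepsilon\le1/2$, $R=\lceil\varepsilon^{-2}\rceil$ and $L=2\lceil\log_2(1/\varepsilon)\rceil$. Define

$$\phi(u)=\psi_r(\min(u,L)),\qquad F(\mathbf x)=\sum_ew_e\,\phi(\mathbf A_e\mathbf x).$$

Then $F$ is concave and $F\le\mathcal C$. Lemma 2.1(b) gives $1-\phi(L)=\int_L^\infty\psi_r'\le2^{-L/2}\le\varepsilon$, and hence $\phi\ge\psi_r-\varepsilon$. For integers $0\le j\le p$ and $a\ge0$, let

$$V_j(a)=\mathbf E\,\phi\Big(\frac{a+N_j}R\Big),\qquad\pi_j(a)=R\big(V_j(a+1)-V_j(a)\big).$$

The *price* $\pi_j(a)$ lies in $[0,1]$, is nonincreasing in $a$, and vanishes for $a\ge LR$.

For $j\ge1$, conditioning on whether the first geometric summand is zero gives $V_j(a)=\theta V_{j-1}(a)+(1-\theta)V_j(a+1)$. Equivalently,

$$\pi_j(a)=p\big(V_j(a)-V_{j-1}(a)\big).\tag{2}$$

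Put $\hat\rho=V_p(0)$. By (2), $\hat\rho=\frac1p\sum_{j=1}^p\pi_j(0)$. By (1) and Lemma 2.1(a), $\hat\rho\ge\rho-2\varepsilon$.

**The run.** We keep a counter $a_e$ for each element and write $\pi_j(S,\mathbf a)=\sum_{e\in S}w_e\pi_j(a_e)$. Passes are indexed by $j=p,\dots,1$. The solution is built in the *extended set system* of [9], which contains all subsets of the input sets and has the same optimum.

> **fill**$(S,j,\tau)$: while $\pi_j(S,\mathbf a)>\tau$, make the following *pick*.
> 1. Store $\breve S=\{e\in S:a_e<LR\}$ together with the name of $S$.
> 2. Add $1/R$ to $x_{\breve S}$, and add $1$ to $a_e$ for each $e\in\breve S$.
>
> **run**$(\tau)$:
> 1. Set $\mathbf a\leftarrow\mathbf 0$ and $\mathbf x\leftarrow\mathbf 0$.
> 2. For $j=p,\dots,1$, make one pass and call **fill**$(S,j,\tau)$ on each set $S$.
> 3. Return $\mathbf x^\tau=\mathbf x$.

**Figure 1** A run with threshold $\tau>0$. It ignores the budget.

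Each stored subset is nonempty, and each element belongs to at most $LR$ of them. A run therefore uses $\widetilde O(n)$ space. At all times $\mathbf A_e\mathbf x=a_e/R$.

Let $\Delta_j(\mathbf a)=\sum_ew_e(\pi_j(0)-\pi_j(a_e))$. Fix an optimal LP solution $\mathbf x^*$, and put $z_e^*=\min(1,\mathbf A_e\mathbf x^*)$.

▶ **Lemma 2.3.** *Consider any sequence of picks, and let $\bar{\mathbf a}^j$ be the counters after all picks with index $j$. Let $\Sigma$ be the sum, over all picks, of the value $\pi_j(S,\mathbf a)$ just before the pick. Then the final vector $\mathbf x$ satisfies*

$$F(\mathbf x)=\frac\Sigma R+\frac1p\sum_{j=1}^p\Delta_j(\bar{\mathbf a}^j).\tag{3}$$

*Moreover, for all $j$ and $\mathbf a$,*

$$\Delta_j(\mathbf a)\ge\pi_j(0)\,\mathrm{OPT}-\sum_Sx_S^*\,\pi_j(S,\mathbf a).\tag{4}$$

**Proof.** Track the potential $\sum_ew_eV_j(a_e)$, setting $j=0$ after the last pass. It starts at $\frac Wp\sum_{j=1}^p\pi_j(0)$ and ends at $F(\mathbf x)$. A pick raises it by $\pi_j(S,\mathbf a)/R$. By (2), moving from $j$ to $j-1$ lowers it by $\frac1p\sum_ew_e\pi_j(\bar a^j_e)$. This proves (3).

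For (4), multiply the nonnegative term of $e$ in $\Delta_j(\mathbf a)$ by $z^*_e\le1$. Then use $\sum_ew_ez_e^*=\mathrm{OPT}$ and $z_e^*\le\mathbf A_e\mathbf x^*$. ◀

In **run**$(\tau)$ we have $\Sigma/R\ge\tau\|\mathbf x^\tau\|_1$. Prices only fall within a pass, so $\pi_j(S,\bar{\mathbf a}^j)\le\tau$ for every $S$ and $j$. Lemma 2.3 now shows that, with $\alpha=\hat\rho$,

$$F(\mathbf x^\tau)\ge\alpha\,\mathrm{OPT}+\tau\big(\|\mathbf x^\tau\|_1-\ell\big).\tag{5}$$

### 2.3 Meeting the Budget

We execute runs in parallel for $\tau=(\varepsilon/\ell)(1+\varepsilon)^i$, where $i=0,1,\dots$, up to the first value that is at least $2W$. The last run makes no picks.

If the first run respects the budget, let $\mathbf x$ be its output. Otherwise take adjacent thresholds $\tau$ and $\tau'=(1+\varepsilon)\tau$ with $\|\mathbf x^\tau\|_1>\ell\ge\|\mathbf x^{\tau'}\|_1$. Let $\mathbf x=\lambda\mathbf x^\tau+(1-\lambda)\mathbf x^{\tau'}$ be their convex combination of norm $\ell$.

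▶ **Lemma 2.4.** *If the runs used to form $\mathbf x$ satisfy (5) for some $\alpha\ge0$, then $F(\mathbf x)\ge(\alpha-\varepsilon)\mathrm{OPT}$.*

**Proof.** In the first case, $\tau\ell=\varepsilon\le\varepsilon\,\mathrm{OPT}$. In the second, put $d=\lambda(\|\mathbf x^\tau\|_1-\ell)=(1-\lambda)(\ell-\|\mathbf x^{\tau'}\|_1)$. Concavity and (5) give $F(\mathbf x)\ge\alpha\,\mathrm{OPT}-\varepsilon\tau d$. They also give $\tau d\le\lambda F(\mathbf x^\tau)\le F(\mathbf x)\le\mathrm{OPT}$. ◀

Thus $F(\mathbf x)\ge(\rho-3\varepsilon)\mathrm{OPT}$. If $r<\infty$, we round $\mathbf x$ on the stored subsets by Lemma 2.2. The coverage of the resulting vector is at least $F(\mathbf x)$ and can be computed from memory. Finally we replace each subset by the input set it came from. After rescaling $\varepsilon$, we obtain the following theorem.

▶ **Theorem 2.5.** *Fix $p\ge1$, $r\in\{1,2,\dots,\infty\}$ and $\varepsilon>0$. There is a deterministic $p$-pass algorithm for set arrival streams that uses $\widetilde O(n)$ space and returns a feasible $(1/r)$-integral vector $\mathbf x$ and a number $v$ with $\mathcal C(\mathbf x)\ge v\ge(\rho(p,r)-\varepsilon)\mathrm{OPT}$.*

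## 3 Hidden Digits and a Matching Lower Bound

This section proves the following theorem. All weights are one, and all passes use the same order.

▶ **Theorem 3.1.** *Fix $p\ge1$, $r\in\{1,2,\dots,\infty\}$ and $0<\varepsilon<1-\rho$. There are constants $\ell$ and $c$ such that, for large $m$ and $n\ge c\log m$, a randomized $p$-pass algorithm needs $\Omega(m^{1/p})$ bits to perform either of the following tasks with probability $2/3$.*

*(a) Distinguish $\mathrm{OPT}_1=n$ from $\mathrm{OPT}_r\le(\rho+\varepsilon)n$.*

*(b) Given that $\mathrm{OPT}_1=n$, find a feasible $(1/r)$-integral $\mathbf x$ with $\mathcal C(\mathbf x)\ge(\rho+\varepsilon)n$.*

### 3.1 The Hard Instance

Let $\eta=\varepsilon/16$. We describe the instance for finite $r$. For $r=\infty$ we use the instance built for granularity $\lceil\eta^{-2}\rceil$. Choose integers $R$, $B$ and $H$, in this order, so that

$$\theta=\frac p{p+R}\le\frac\eta r,\qquad p(1-\theta)^{B-1}\le\frac\eta r,\qquad H\ge\frac{B^p}\eta.$$

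Set $\ell=H+B^p-1$, so that $\ell\le(1+\eta)H$.

**Types.** A random *type* $\omega=(O,G_1,\dots,G_p)$ has independent coordinates. The offset $O$ is uniform in $[H]$, and each $G_t$ is a copy of $G$. The *digits* of the type are $D_t=\min(G_t,B-1)$, and its *position* is

$$I(\omega)=O+\sum_{t=1}^pD_tB^{p-t}\in[\ell].$$

A type is *regular* if $G_t<B-1$ for all $t$. It is irregular with probability at most $\eta/r$.

**Views.** Let $I_t=O+\sum_{t'\le t}D_{t'}B^{p-t'}+B^{p-t}-1$ be the largest position consistent with $O,D_1,\dots,D_t$. For $t\in[p]$ and $i\in[\ell]$, the *view* in pass $t$ at position $i$ is

$$Z_{t,i}(\omega)=\begin{cases}(O,D_1,\dots,D_{t-1},D_t)&\text{if }I_t<i,\\(O,D_1,\dots,D_{t-1},*)&\text{otherwise.}\end{cases}$$

In the lexicographic order on $(t,i)$, each view determines all earlier ones. Also, if $I(\omega')=i$, then

$$Z_{t,i}(\omega)=Z_{t,i}(\omega')\iff O=O',\quad D_{t'}=D'_{t'}\text{ for }t'<t,\quad D_t\ge D_t'.\tag{6}$$

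Indeed, the view of $\omega'$ ends in $*$. When the offset and the earlier digits agree, $I_t(\omega)\ge i$ holds exactly when $D_t\ge D_t'$.

Define also $Z_{p+1,i}=\mathbf 1[I=i]$. For each $i$, the sequence $Z_{1,i},\dots,Z_{p+1,i}$ is a Markov chain, because each of its first $p$ terms determines the preceding ones.

**Trees.** Let $M=\lfloor(m/\ell)^{1/p}\rfloor$, and let $b$ be a uniform bit. For each $i\in[\ell]$, take a complete $M$-ary tree of depth $p$ and *mark* an independent, uniformly random root-to-leaf path. Each element $e$ independently draws a type $\omega_e$ and labels the nodes of every tree $i$ as follows.

- For $t\in[p]$, the marked node at depth $t-1$ gets the label $Z_{t,i}(\omega_e)$.
- If $b=1$, the marked leaf gets the label $Z_{p+1,i}(\omega_e)$.
- Every other node gets its label by an independent step of chain $i$ from the label of its parent.

A leaf represents the set of elements that label it $1$. The stream lists the leaves of trees $1,\dots,\ell$ in order, followed by empty sets to bring the total to $m$. If $b=1$, the marked leaves partition $\mathcal U$, so $\mathrm{OPT}_1=n$.

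### 3.2 Bounding the Coverage of the Decoys

Throughout this subsection, condition on $b=0$ and on the marked paths. Fix an element $e$ with type $\omega$, and write $N_p=G_1+\dots+G_p$. Let $\mathcal G$ consist of $\omega$ and the labels that $e$ gives to internal nodes. Given $\mathcal G$, the events $e\in S$ for different leaves $S$ are independent. Let $q_S$ be their conditional probabilities.

The next lemma says that membership in a decoy adds one geometric variable to $N_p$, whatever the position of the decoy and wherever it leaves the marked path.

▶ **Lemma 3.2.** *For every leaf $S$ and every function $g$ with values in $[0,1]$,*

$$\mathbf E[q_S\,g(N_p)]\le\frac{\mathbf E\,g(N_{p+1})+\eta}H,\qquad\mathbf E[q_S^2]\le\frac{2\eta}{rH}.$$

**Proof.** Let $S$ lie in tree $i$, and let its deepest marked internal ancestor have depth $t-1$. Let $\omega'$ be a copy of $\omega$ that is conditionally independent of $\omega$ given $Z_{t,i}(\omega)$. By the Markov property, we may take the labels on the path from that ancestor to $S$ to be $Z_{t,i}(\omega'),\dots,Z_{p+1,i}(\omega')$. Hence

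$$\mathbf E[q_S\,g(N_p)]=\mathbf E\big[\mathbf 1[I(\omega')=i]\,g(N_p)\big].$$

Given $G_1',\dots,G_p'$, at most one offset yields $I(\omega')=i$, so this event has probability at most $1/H$. Irregular types $\omega'$ therefore contribute at most $\eta/(rH)$.

Now condition on a regular $\omega'$ with $I(\omega')=i$. By (6) and memorylessness, $N_p$ is distributed as $G_1'+\dots+G_t'$ plus $p-t+1$ fresh copies of $G$. This sum has $p+1$ terms. Averaging over $G_1',\dots,G_p'$ shows that regular types contribute at most $\mathbf E\,g(N_{p+1})/H$.

Similarly, $\mathbf E[q_S^2]=\mathbf E[\mathbf 1[I(\omega')=i]\,q_S]$. For regular $\omega'$ with $I(\omega')=i$, applying (6) to the last digit gives $q_S=\Pr[G=G_p'\mid G\ge G_p']=\theta$. Thus $\mathbf E[q_S^2]\le(\theta+\eta/r)/H$. ◀

▶ **Lemma 3.3.** *Let $r\in\{1,2,\dots,\infty\}$ and $b=0$. If $c$ is large enough and $n\ge c\log m$, then $\mathrm{OPT}_r\le(\rho+\varepsilon/2)n$ with probability at least $1-1/m$.*

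**Proof.** Suppose first that $r<\infty$. Fix a feasible $(1/r)$-integral $\mathbf x$, and put $u=\sum_Sx_Sq_S$.

Given $\mathcal G$, we have $r\mathbf A_e\mathbf x=\sum_S(rx_S)\xi_S$, where the $\xi_S$ are independent Bernoulli variables with means $q_S$. By Jensen's inequality, replacing $(rx_S)\xi_S$ by a sum of $rx_S$ independent copies of $\xi_S$ cannot decrease the expectation of a concave function. Le Cam's inequality [14] states that a sum of independent Bernoulli variables with means $q_i$ is within total variation distance $\sum q_i^2$ of $\mathrm{Poi}(\sum q_i)$. With Lemma 2.1(c), this gives

$$\mathbf E[\min(1,\mathbf A_e\mathbf x)\mid\mathcal G]\le\psi_r(u)+r\sum_Sx_Sq_S^2.\tag{7}$$

By Lemma 3.2, the last term has expectation at most $2\eta(1+\eta)$.

We bound $\psi_r$ by its tangent at $u_0=N_p/R$. With $y=\psi_r'(u_0)\in[0,1]$,

$$\psi_r(u)\le\psi_r(u_0)+yu-yu_0.$$

By (1) and Jensen's inequality, $\mathbf E\,\psi_r(u_0)\le\rho$. Put $\mu=\mathbf E\,\psi_r'(N_{p+1}/R)\le1$. Lemma 3.2 gives $\mathbf E[yu]\le(1+\eta)(\mu+\eta)$.

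Next, the formula $\Pr[N_p=a]=\binom{a+p-1}a\theta^p(1-\theta)^a$ implies $a\Pr[N_p=a]=R\Pr[N_{p+1}=a-1]$. Therefore

$$\mathbf E[yu_0]=\mathbf E\,\psi_r'\Big(\frac{N_{p+1}+1}R\Big)\ge\mu-\theta.$$

The inequality holds because $N_{p+1}$ takes each value with probability at most $\theta$, and $\psi_r'$ decreases by at most $1$ in total.

Substituting into (7) gives $\mathbf E\min(1,\mathbf A_e\mathbf x)\le\rho+5\eta+3\eta^2\le\rho+6\eta$. The elements are independent, so Hoeffding's inequality gives $\Pr[\mathcal C(\mathbf x)>(\rho+7\eta)n]\le e^{-2\eta^2n}$. A union bound over the at most $(m+1)^{r\ell}$ choices of $\mathbf x$ shows that $\mathrm{OPT}_r\le(\rho+7\eta)n$ with the required probability.

For $r=\infty$, apply this to $r'=\lceil\eta^{-2}\rceil$. We have $\psi_{r'}(u)\ge\min(1,u)-\mathbf E|X_{r'}-1|\ge\min(1,u)-\eta$, so Lemma 2.2 gives $\mathrm{OPT}\le\mathrm{OPT}_{r'}+\eta n$. Finally, $\rho(p,r')\le\rho(p,\infty)$ by Lemma 2.1, and $8\eta=\varepsilon/2$. ◀

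### 3.3 Final Step: Hiding the Marked Leaves

The following lemma is proved in Section A.3 by round elimination, in the style of [18].

▶ **Lemma 3.4.** *Run a $p$-pass algorithm with $s$ bits of memory on the hard instance. A referee who sees its coins, its final state and all marked paths guesses $b$ with probability at most $\frac12+p\ell\sqrt{s/M}$.*

**Proof of Theorem 3.1.** By Lemma 3.3, an algorithm for task (a) guesses $b$ with probability at least $2/3-1/m$.

For task (b), the referee answers $1$ if the output is feasible and puts total weight at least $\varepsilon/2$ on the marked leaves.

Suppose that $b=1$. The unmarked leaves have the same joint distribution as when $b=0$. So, except with probability $1/m$, every feasible $(1/r)$-integral vector supported on them has value at most $(\rho+\varepsilon/2)n$. Each unit of weight on the marked leaves adds at most $n$. Hence the referee answers $1$ with probability at least $2/3-1/m$.

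Suppose that $b=0$. The stream is independent of the last step of each marked path. The expected weight that a feasible output puts on the marked leaves is thus at most $\ell/M$. By Markov's inequality, the referee answers $1$ with probability at most $2\ell/(\varepsilon M)$.

For either task the referee succeeds with probability at least $2/3-o(1)$. Lemma 3.4 gives $s=\Omega(M)=\Omega(m^{1/p})$. ◀

### 3.4 Extension to partial Fractional Set Cover

The same arguments determine how much weight must remain uncovered when the solution may cost $\beta$ times as much as a fractional cover. Let $\nu=\mathbf E\max(0,1-\beta X_p)$.

▶ **Theorem 3.5.** *Fix $p\ge1$, a rational $\beta\ge1$ and $0<\varepsilon<\nu$. Suppose that the given integer $\ell$ is at least the fractional set cover number. In $p$ set arrival passes and $\widetilde O(n)$ space, one can deterministically find $\mathbf x\ge\mathbf 0$ with $\|\mathbf x\|_1\le\beta\ell$ and $\mathcal C(\mathbf x)\ge(1-\nu-\varepsilon)W$. For suitable constants $\ell,c$ and all $n\ge c\log m$, reaching $(1-\nu+\varepsilon)W$ with probability $2/3$ requires $\Omega(m^{1/p})$ bits.*

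**Proof.** Here $\mathrm{OPT}=W$. The derivation of (5) and Lemma 2.4 use only that $\phi$ is concave, nondecreasing, constant beyond $L$, and between $0$ and $\min(1,u)$. Apply them with $\phi(u)=\min(u,1/\beta)$ and $L=1$. By (1), $\hat\rho\ge(1-\nu)/\beta-\varepsilon$. The resulting vector satisfies $\mathcal C(\beta\mathbf x)=\beta F(\mathbf x)\ge(1-\nu-2\beta\varepsilon)W$. We return $\beta\mathbf x$ and rescale $\varepsilon$.

For the lower bound, take $\eta=\varepsilon/(16\beta)$ and a finite $r\ge\eta^{-2}$ with $r\beta$ an integer. In the proof of Lemma 3.3, allow $\|\mathbf x\|_1\le\beta\ell$, and use $u_0=\beta N_p/R$ and $\mu=\mathbf E\,\psi_r'(\beta N_{p+1}/R)$. Then $\mathbf E\,\psi_r(u_0)\le\mathbf E\min(1,\beta X_p)=1-\nu$. The bounds on $\mathbf E[yu]$, on $\mathbf E[yu_0]$ and on the last term of (7) are each multiplied by $\beta$. The union bound ranges over at most $(m+1)^{r\beta\ell}$ vectors, and the rounding of Lemma 2.2 makes $r\beta\ell$ draws.

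So when $b=0$, with probability at least $1-1/m$, all fractional vectors of norm at most $\beta\ell$ have value at most $(1-\nu+\varepsilon/2)n$. The argument for task (b) now applies with budget $\beta\ell$. ◀

## 4 Exceeding the Ratio at the Space Threshold

▶ **Theorem 4.1.** *Fix $p\ge1$ and $r\in\{1,2,\dots,\infty\}$, and let $c_p=e^{-6p}/(1024p)$. There is a randomized $p$-pass algorithm for set arrival streams that uses $\widetilde O(n^2m^{1/p})$ space and w.h.p. returns a feasible $(1/r)$-integral vector of value at least $(\rho(p,r)+c_p)\mathrm{OPT}$.*

We use the notation of Section 2, with $\gamma=e^{-2p}/2$, $\kappa=\gamma/4$ and $\varepsilon=c_p=\gamma^3/(128p)$. Two further properties of the prices are proved in Section A.4.

▶ **Lemma 4.2.** *For $1\le j\le p$ and $a\ge0$,*

$$R\big(\pi_j(a)-\pi_j(a+1)\big)\ge p\gamma\,\pi_j(a),\qquad\phi(L)-\phi(a/R)\le\pi_1(a)/\gamma.$$

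**Sampling the live sets.** We modify **run**$(\tau)$ as follows. Initially all sets are *live*. During pass $j$ we also use reservoir sampling to store $h=\Theta(m^{1/p}(n+\log m))$ independent uniform samples from the live sets, if there are any.

Let $\mathbf a^j$ be the counters when the pass ends. We then call **fill**$(S,j,(1-\kappa)\tau)$ on each sample, and let $\bar{\mathbf a}^j$ be the resulting counters. A live set $S$ stays live if $\pi_j(S,\bar{\mathbf a}^j)>(1-\kappa)\tau$. We store $\bar{\mathbf a}^j$ so that later passes can test this condition. All runs together use $\widetilde O(n^2m^{1/p})$ space.

▶ **Lemma 4.3.** *W.h.p., no set is live at the end of any run.*

**Proof.** Fix a run, and condition on its history before pass $j$. There are at most $(LR+1)^n$ counter vectors $\mathbf a$. Each defines the family of live sets with $\pi_j(S,\mathbf a)>(1-\kappa)\tau$. Except with probability $(LR+1)^n\exp(-h/(2m^{1/p}))$, the sample meets every such family that contains at least a $1/(2m^{1/p})$ fraction of the live sets.

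The family defined by $\bar{\mathbf a}^j$ contains no sample, since prices only fall. So the number of live sets drops by a factor of at least $2m^{1/p}$, and after $p$ passes it is less than one. A union bound over the passes and runs completes the proof. ◀

**Proof of Theorem 4.1.** Assume the event of Lemma 4.3, and consider one run. A pick from the sample has some price $P>(1-\kappa)\tau$. By Lemma 4.2, it raises $\Delta_j$ by at least $p\gamma P/R$. Credit the pick with half of the resulting increase in the second term of (3). Its total contribution is then at least $(1+\gamma/2)P/R\ge\tau/R$. Consequently,

$$F(\mathbf x^\tau)\ge\tau\|\mathbf x^\tau\|_1+\frac1{2p}\sum_{j=1}^p\big(\Delta_j(\mathbf a^j)+\Delta_j(\bar{\mathbf a}^j)\big).$$

Every set has price at most $\tau$ at each of these $2p$ moments. Because it eventually stops being live, it has price at most $(1-\kappa)\tau$ at one of them. By (4),

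$$F(\mathbf x^\tau)\ge\hat\rho\,\mathrm{OPT}+\tau\big(\|\mathbf x^\tau\|_1-\ell\big)+\frac{\kappa\tau\ell}{2p}.\tag{8}$$

The gain in (8) is small when $\tau$ is small, but then the coverage is nearly optimal. By the second part of Lemma 4.2,

$$F(\mathbf x^\tau)\ge\sum_ew_ez_e^*\Big(\phi(L)-\frac{\pi_1(\bar a^1_e)}\gamma\Big)\ge(1-\varepsilon)\mathrm{OPT}-\frac{\tau\ell}\gamma.\tag{9}$$

The run with the largest threshold still makes no picks, so we can form $\mathbf x$ as in Section 2.3. Let $\tau$ be the smallest threshold used, and put $\sigma=\tau\ell/\mathrm{OPT}$.

If $\sigma\ge\gamma^2/4$, then (8) and Lemma 2.4 give

$$F(\mathbf x)/\mathrm{OPT}\ge\rho-3\varepsilon+\gamma^3/(32p)=\rho+c_p.$$

Otherwise, (9) and concavity give $F(\mathbf x)/\mathrm{OPT}\ge1-\varepsilon-2\sigma/\gamma\ge1-\varepsilon-\gamma/2$. This is at least $\rho+c_p$, because $1-\rho\ge p^pe^{-p}/p!\ge\gamma$. We finish by rounding as in Theorem 2.5. ◀

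## A Omitted Proofs

### A.1 Proof of Lemma 2.1

**Proof.** Suppose that $r<\infty$. Let $\Gamma_k$ and $\Gamma_k'$ be the $k$-th arrival times of independent Poisson processes with rates $p$ and $r$. Then $\Gamma_p$ and $\Gamma_r'$ are distributed as $X_p$ and $X_r$.

(a) The gamma densities give $\mathbf E[\Gamma_p\,g(\Gamma_p)]=\mathbf E\,g(\Gamma_{p+1})$ for bounded $g$, and likewise for $\Gamma_r'$. Hence

$$1-\mathbf E\,\psi_r(X_p)=\mathbf E\big[(\Gamma_p-\Gamma_r')\mathbf 1[\Gamma_p>\Gamma_r']\big]=\Pr[\Gamma_{p+1}>\Gamma_r']-\Pr[\Gamma_p>\Gamma_{r+1}'].$$

Let $Y$ count the arrivals of the first process among the first $p+r$ arrivals overall. It is binomial with parameters $p+r$ and $p/(p+r)$. The two events above are $Y\le p$ and $Y\le p-1$, so the difference is $\Pr[Y=p]=1-\rho(p,r)$.

(b) We have $\psi_r'(u)=\Pr[X_r>u]$ and $\mathbf EX_r=1$, which give all claims except the last. The event $\Gamma_r'>u+2$ requires fewer than $r$ arrivals in each of $[0,u]$ and $(u,u+2]$. Thus $\psi_r'(u+2)\le\psi_r'(u)\Pr[X_r>2]\le\psi_r'(u)/2$.

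(c) Both sides vanish at $u=0$ and have derivative $\Pr[\mathrm{Poi}(ru)<r]$.

For $r=\infty$, the difference in (a) is $\Pr[\Gamma_{p+1}>1]-\Pr[\Gamma_p>1]=\Pr[\mathrm{Poi}(p)=p]$, and (b) is immediate. ◀

### A.2 Proof of Lemma 2.2

**Proof.** Make $r\ell$ independent draws. Each selects $S$ with probability $x_S/\ell$, and selects nothing with the remaining probability. Add $1/r$ to $x_S'$ whenever $S$ is selected. Then $r\mathbf A_e\mathbf x'$ is a sum of $r\ell$ independent Bernoulli variables with mean $q=\mathbf A_e\mathbf x/\ell$.

A concave function $g$ satisfies $g(k)\le g(0)+k(g(1)-g(0))$ for all integers $k\ge0$. Hence $\mathbf E\,g(\mathrm{Poi}(q))\le\mathbf E\,g(\mathrm{Ber}(q))$. Replacing the summands one at a time and applying Lemma 2.1(c), we get $\mathbf E\min(1,\mathbf A_e\mathbf x')\ge\psi_r(\mathbf A_e\mathbf x)$.

The expectation of $\mathcal C(\mathbf x')$ given any initial draws is an explicit sum of binomial probabilities. We may therefore fix the draws one by one without decreasing it. ◀

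### A.3 Proof of Lemma 3.4

**Proof.** Give tree $i$, with its labels but without its marks, to player $i$. The algorithm yields a protocol in which the players speak in cyclic order and write $K=p\ell$ messages of $s$ bits on a blackboard.

For $k=(t-1)\ell+i$ with $t\in[p+1]$ and $i\in[\ell]$, let $T_k$ be the labelled subtree of tree $i$ rooted at its marked node of depth $t-1$. For $k\le K$, let $T_k[1],\dots,T_k[M]$ be its child subtrees, and let $J_k$ index the marked one. Thus $T_{k+\ell}=T_k[J_k]$. Let $P_k=(Z_{t,i}(\omega_e))_{e\in\mathcal U}$ be the root label of $T_k$, and put $P_{K+1}=P_K$. Then $P_{k+1}$ determines $P_k$.

For $1\le k\le K+1$, define *game $k$* as follows. The players hold $T_k,\dots,T_{k+\ell-1}$, everyone sees $P_k$, and messages $k,\dots,K$ are written. Public and private coins are allowed. The referee then guesses $b$ from the blackboard, the public coins, $P_k$ and $J_k,\dots,J_K$. Let $v_k$ be the best success probability.

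The referee of the lemma succeeds with probability at most $v_1$. Since $P_{K+1}$ is independent of $b$, we have $v_{K+1}=1/2$. It remains to show that $v_k\le v_{k+1}+\sqrt{s/M}$.

Let $Y=(b,P_{k+1},T_{k+1},\dots,T_{k+\ell},J_{k+1},\dots,J_K)$ be the data of game $k+1$. The construction has three properties.

1. Given $P_k$, the subtrees $T_k[1],\dots,T_k[M]$ are independent, and $T_k$ is independent of $J_k$. Indeed, whatever $b$ and the marks are, the labels of $T_k$ follow the Markov chain started at $P_k$.
2. $J_k$ is uniform and independent of $Y$.
3. Given $(P_k,J_k,T_{k+\ell})$, the tree $T_k$ is independent of $Y$. Indeed, its unmarked child subtrees are generated from $P_k$ with fresh randomness.

Take an optimal protocol for game $k$, and fix its coins. Its first message $\Pi$ is a function of $T_k$. By property 1, the conditional mutual information satisfies

$$\mathbb I(\Pi;J_k,T_{k+\ell}\mid P_k)=\frac1M\sum_{j=1}^M\mathbb I(\Pi;T_k[j]\mid P_k)\le\frac{\mathbb I(\Pi;T_k\mid P_k)}M\le\frac sM.\tag{10}$$

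We play game $k+1$ as follows. With public coins, sample a uniform $J_k$ and, independently, a message $\Pi$ from its distribution given $P_k$. The holder of $T_{k+\ell}$ privately samples $T_k$ from its distribution given $(P_k,J_k,T_{k+\ell},\Pi)$, choosing arbitrarily if this event has probability zero. The players and the referee then continue the original protocol.

By properties 2 and 3, this experiment differs from game $k$ in one respect only: $\Pi$ is drawn given $P_k$, rather than given $(P_k,J_k,T_{k+\ell})$. By Pinsker's inequality and (10), the total variation distance between the two experiments is at most $\sqrt{s/M}$. ◀

### A.4 Proof of Lemma 4.2

**Proof.** We have $\Pr[G\ge2R]=(1+p/R)^{-2R}\ge2\gamma$. The function $\phi$ inherits the inequality $\phi'(u+2)\le\phi'(u)/2$ from $\psi_r$, so $\pi_{j-1}(a+2R)\le\pi_{j-1}(a)/2$. Therefore

$$\pi_j(a)=\mathbf E\,\pi_{j-1}(a+G)\le(1-\gamma)\,\pi_{j-1}(a).$$

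Subtracting (2) at $a+1$ from (2) at $a$ now gives

$$R\big(\pi_j(a)-\pi_j(a+1)\big)=p\big(\pi_{j-1}(a)-\pi_j(a)\big)\ge p\gamma\,\pi_j(a).$$

For the second claim, let $u=a/R$. The increase of $\phi$ over each successive interval of length two is at most half of the previous increase. So $\phi(L)-\phi(u)\le2(\phi(u+2)-\phi(u))$. By (2),

$$\pi_1(a)=p\big(\mathbf E\,\phi(u+G/R)-\phi(u)\big)\ge2\gamma\big(\phi(u+2)-\phi(u)\big)\ge\gamma\big(\phi(L)-\phi(u)\big).\qquad◀$$
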